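# How fast can the dependency be broken? The optimal exponent for Gaussian and analytic observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hanna, Li, Fragouli and Diggavi proposed that sensors with dependent observations first exchange short messages, chosen so that the observations are nearly independent once the messages are known. We ask how fast the remaining dependency decays with the message lengths, and which sensors should send the bits. We determine the optimal value of their problem up to a constant factor that depends only on the distributions. The result holds for any number of sensors and hypotheses, for vector observations, and for every allocation of bits, provided the densities are nondegenerate Gaussians or are positive and real-analytic on a closed box. The exponent is the value of a finite linear program, built from subspaces on which the mixed second derivatives of the log-densities vanish. In particular, reaching dependency $\delta$ takes $\tau\log(1/\delta)+O(1)$ bits in total, where $\tau$ is a multiple of $1/2$. For scalar observations, $\tau$ is a fractional vertex cover number. For Gaussian observations, $2\tau$ is a noncommutative rank, computable in polynomial time from rational covariances, and deterministic interaction saves only $O(1)$ bits.**

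## I. Introduction

Distributed detection is well understood when the observations $\mathbf x_1,\dots,\mathbf x_N$ of the sensors are independent given the hypothesis [2]. Hanna, Li, Fragouli and Diggavi [1] suggested a way to reach this case from dependent observations. Each sensor $i$ announces an $R_i$-bit message $g_i(\mathbf x_i)$, and the functions $g_i$ are chosen so that little dependency remains given the announcements. They showed that the best choice is NP-hard to find in general. They gave a numerical solution for two scalar Gaussian sensors under a simplified objective, and an approximation algorithm for one $g_i$ when the others are fixed.

In this paper we ask: how small can the remaining dependency be made, as a function of $(R_1,\dots,R_N)$? This is not a usual quantization question, since nobody needs to reconstruct the observations. An interaction between two sensors can be suppressed by a fine description from either one, or by coarse descriptions from both. Moreover, a single message has to serve all neighbors and all hypotheses, and each of these may involve different directions of the observation.

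**Contributions.** For nondegenerate Gaussian densities, and for positive real-analytic densities on a closed box, we prove the following.

- The optimal value of the problem of [1] is within a constant factor of $2^{-\gamma(R)}$, where $\gamma(R)$ is the value of a finite linear program. The least conditional total correlation is within a constant factor of $2^{-2\gamma(R)}$ (Theorem 1).
- The total number of bits needed for dependency $\delta$ is $\tau\log(1/\delta)+O(1)$, with $2\tau$ an integer.
- For Gaussians, $2\tau$ is the noncommutative rank of a matrix space built from the inverse covariances. For rational covariances, $\tau$ and the directions to quantize can be found in polynomial time. Deterministic interactive protocols do not lower $\tau$ (Theorem 2).

The constants depend on the distributions and are not made explicit. The results therefore describe the rate of decay, and say little about messages of one or two bits.

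**Related Work.** The closest result is the inequality of Courtade and Jiao [3] for long Markov chains. For two $m$-dimensional Gaussian observations with invertible cross-covariance, and one hypothesis, it bounds the remaining mutual information below by an explicit multiple of $2^{-2(R_1+R_2)/m}$. This is a special case of our lower bound. We know of no earlier determination of the exponent for more sensors, several hypotheses, or general analytic densities.

Wyner's common information [4] and the common information dimension [5] also measure the cost of conditional independence. There the conditioning variable need not be computable by the sensors, and for nondegenerate Gaussians the dimension is zero. Tyagi [6] does require a conversation, but treats two parties with long i.i.d. sequences over finite alphabets. Functional quantization [7] aims to reproduce the value of a function, whereas here only its non-additive part matters.

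Several of our tools are borrowed. Abelson [8] bounded real-valued communication by the rank of a mixed Hessian. We use Hörmander's estimate [9], [10], and the passage from oscillatory integrals to volume bounds is standard [11]. The min–max theorem and the algorithms for noncommutative rank are from [12]–[14]. Vanishing subspaces of block matrices, their lattice, and their chains are studied in [15]. Our covers adapt the bipartite doubling behind half-integral vertex covers [16], and our count of grid boxes follows Vitushkin's method [17]. The new steps are a min–max theorem for Hessians that vary from point to point (Lemma 3), its use as a converse for arbitrary quantizers, and the matching construction.

## II. System Model and Objective

We write $\log$ for the base 2 logarithm and measure information in nats. The notation $A\lesssim B$ means that $A$ is at most a constant times $B$. The constant may depend on the distributions, but not on the rates or the messages. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

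**Distributions.** The hypothesis $C$ takes values $c\in\{1,\dots,M\}$, each with positive probability. Sensor $i\in\{1,\dots,N\}$ observes $\mathbf x_i\in\mathbb R^{n_i}$. Given $C=c$, the vector $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)$ has density $f_c$. Put $K_i=[-1,1]^{n_i}$ and $K=\prod_iK_i$. We consider two models.

- **(A)** The observation space is $K$, and each $f_c$ extends to a positive real-analytic function on a neighborhood of $K$. Other boxes reduce to $K$ by an affine change of each coordinate.
- **(G)** The observation space is $\prod_i\mathbb R^{n_i}$, and each $f_c$ is Gaussian with invertible covariance $\Sigma_c$.

We assume that the observations are dependent under at least one hypothesis.

**Messages.** Sensor $i$ announces $g_i(\mathbf x_i)$, where $g_i$ is a Borel function with at most $2^{R_i}$ values. The level sets of $g=(g_1,\dots,g_N)$ are product sets, which we call *cells*.

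**Measures of dependency.** For points $\mathbf x,\mathbf y$ and a set $S$ of sensors, let $\mathbf x^S,\mathbf y^S$ be obtained by exchanging $\mathbf x_i$ and $\mathbf y_i$ for all $i\in S$. Define

$$P(g)=\max_{c,S}\ \sup_{g(\mathbf x)=g(\mathbf y)}\big|f_c(\mathbf x)f_c(\mathbf y)-f_c(\mathbf x^S)f_c(\mathbf y^S)\big| .$$

For $M=1$ this is the objective of problem $\mathcal P_2$ in [1], with the $N$-sensor form of the distance used in the experiments there. For $M>1$, one message serves all hypotheses. We also use the conditional total correlation

$$I(g)=\sum_{i=2}^N I\big(\mathbf x_i;\mathbf x_1,\dots,\mathbf x_{i-1}\mid g(\mathbf x),C\big).$$

This is the relative entropy of the true model from the model with the same conditional marginals in which the sensors are independent given $(g(\mathbf x),C)$. By Pinsker's inequality, the error probability of any detection scheme differs between the two models by at most $\sqrt{I(g)/2}$.

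**Objective.** For $R\in\mathbb R_+^N$, we want the infima $p^\star(R)$ and $I^\star(R)$ of $P(g)$ and $I(g)$ over all $g$ with rates $R$.

## III. A Linear Program and Equivalence

**Covers.** Let $\phi_c=\ln f_c$. For $i\ne j$, let $H^c_{ij}(\mathbf x)$ be the $n_i\times n_j$ matrix of mixed second derivatives of $\phi_c$ in $\mathbf x_i$ and $\mathbf x_j$.

**Definition 1.** *A **cover** assigns to each sensor $i$ and each value of $\mathbf x_i$ two subspaces $U_i(\mathbf x_i),V_i(\mathbf x_i)\subseteq\mathbb R^{n_i}$. Their codimensions $a_i,b_i$ do not depend on $\mathbf x_i$, and*

$$u^{\mathsf T}H^c_{ij}(\mathbf x)\,v=0\quad\text{for all } c,\ i\ne j,\ \mathbf x,\ u\in U_i(\mathbf x_i),\ v\in V_j(\mathbf x_j). \tag{1}$$

*The **cost** of the cover is the vector $\kappa$ with $\kappa_i=(a_i+b_i)/2$.*

No continuity or integrability of the subspaces is required. In model (G) the Hessians are constant, so we may freeze the subspaces at one point. In both models, then, it is enough to define a cover on $K$.

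The set $\mathcal K$ of costs is finite and nonempty. It does not contain $0$, since otherwise every $\phi_c$ would be a sum of functions of single sensors. Define

$$\gamma(R)=\max\Big\{\sum_{\kappa\in\mathcal K}t_\kappa:\ t_\kappa\ge0,\ \sum_{\kappa\in\mathcal K}t_\kappa\,\kappa\le R\Big\},\qquad \tau(w)=\min_{\kappa\in\mathcal K}w\cdot\kappa, \tag{2}$$

and let $\tau=\tau(1,\dots,1)$.

**Equivalence.** The linear program (2) solves our problem up to a constant factor.

**Theorem 1.** *In models (A) and (G), uniformly in $R\in\mathbb R_+^N$,*

$$p^\star(R)\asymp2^{-\gamma(R)},\qquad I^\star(R)\asymp2^{-2\gamma(R)},$$

*and a single $g$ attains both upper bounds. Consequently, as $\delta\to0$, the least total rate that allows $P(g)\le\delta$ is $\tau\log(1/\delta)+O(1)$. The same holds for $I(g)\le\delta^2$.*

The consequence follows because $\gamma(R)\le\sum_iR_i/\tau$, with equality when $R$ is a multiple of a cost attaining $\tau$. We prove the lower bounds in Section IV and the upper bounds in Section V.

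For intuition, suppose that the subspaces are constant and $U_i\subseteq V_i$. Sensor $i$ can use cells of width $1$ along $U_i$, width $\sqrt\delta$ along the rest of $V_i$, and width $\delta$ in the other directions. This takes about $\kappa_i\log(1/\delta)$ bits, and any two directions that interact have widths with product at most $\delta$. The proof must also handle cells of arbitrary shape and subspaces that turn with the point. It must combine covers without time sharing, because there is only one observation.

**Second differences.** Both measures of dependency are controlled by

$$\Delta^c_{ij}(\mathbf x,\mathbf y)=\phi_c(\mathbf x)-\phi_c(\mathbf x^{\{i\}})-\phi_c(\mathbf x^{\{j\}})+\phi_c(\mathbf x^{\{i,j\}}).$$

Put $\omega(\mathbf x,\mathbf y)=1+|\mathbf x|^2+|\mathbf y|^2$. Draw $\mathbf X$ uniformly from $K$, and then draw $\mathbf Y$ uniformly from the part of $K$ in the cell of $\mathbf X$. Let $\sigma(g)=\max_{c,\,i\ne j}\|\Delta^c_{ij}(\mathbf X,\mathbf Y)\|_2$.

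**Lemma 1.** *Let $g$ be any Borel function with finitely many values whose level sets are product sets.*

*(a) If $|\Delta^c_{ij}|\le\delta\,\omega^2$ for all $c$, all $i\ne j$ and all pairs in a common cell, then $P(g)\lesssim\delta$ and $I(g)\lesssim\delta^2$.*

*(b) We have $\sigma(g)\lesssim P(g)$ and $\sigma(g)^2\lesssim I(g)$.*

*Proof.* Fix $c$ and omit it from the notation. Let $\Delta_S=\phi(\mathbf x)+\phi(\mathbf y)-\phi(\mathbf x^S)-\phi(\mathbf y^S)$.

(a) Telescope over the elements of $S$ and over those of its complement. This writes $\Delta_S$ as a sum of at most $N^2$ terms $\Delta_{ij}(\mathbf x^{S'},\mathbf y)$. All these points lie in one cell, so $|\Delta_S|\lesssim\delta\omega^2$. The function $\omega$ is unchanged by exchanges, and $\omega^2f(\mathbf x)f(\mathbf y)$ is bounded. The inequality $|e^a-e^b|\le|a-b|\max(e^a,e^b)$ now gives $P(g)\lesssim\delta$.

For $I(g)$, fix a cell and a sensor $i$. Let $\mu$ be the law of two independent draws from $f$ conditioned on the cell. Let $\mu'$ be their law after the $i$th components are exchanged. Then $d\mu/d\mu'=e^{\Delta}$ with $\Delta=\Delta_{\{i\}}$, and the exchange reverses the sign of $\Delta$. Under $\mu'$, the $i$th component of the first draw is independent of its other components. By data processing, the mutual information within the cell between sensor $i$ and all the others is at most

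$$D(\mu\|\mu')=\mathbb E_\mu\Delta=\mathbb E_\mu\big[\Delta(1-e^{-\Delta})\mathbf 1_{\Delta>0}\big]\le\mathbb E_\mu\Delta^2 .$$

After averaging over the cells, each draw has density $f$, so $\mathbb E\,\omega^4\lesssim1$. Hence $I(g)\lesssim\delta^2$.

(b) We have $\Delta_{ij}(\mathbf x,\mathbf y)=\Delta_{\{i\}}(\mathbf x,\mathbf x^{\{i,j\}})$, and $f$ is bounded below on $K$. This gives the first claim.

For the second, apply $D(p\|q)\ge\int(\sqrt p-\sqrt q)^2$ in each cell. We obtain a function $q\ge0$ that is a product on each cell, such that $e=|\sqrt f-\sqrt q|$ satisfies $\int_Ke^2\lesssim I(g)$. For $\mathbf x,\mathbf y\in K$ in a common cell,

$$|\Delta_{ij}(\mathbf x,\mathbf y)|\lesssim\sum_{S\subseteq\{i,j\}}e(\mathbf x^S).$$

Indeed, if all four errors are at most $\frac12\min_K\sqrt f$, then $|\ln f-\ln q|\lesssim e$ at the four points, and the second difference of $\ln q$ is zero. Otherwise the inequality holds because $\Delta_{ij}$ is bounded on $K\times K$. Each $\mathbf X^S$ is uniform on $K$, so the claim follows. □

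## IV. Lower Bound

We reduce to two groups of variables, each containing many independent copies of the sensors.

**Two groups.** Hörmander's estimate [9], [10, Ch. IX, §1] is as follows. Let $\Psi(\xi,\zeta)$ be smooth and real. Let $\chi$ be smooth with compact support, on which a fixed $r\times r$ minor of the mixed Hessian $\nabla_\xi\nabla_\zeta^{\mathsf T}\Psi$ is nonzero. Then, for all $\lambda>0$,

$$\Big|\iint e^{\mathrm i\lambda\Psi}\chi\,h_1(\xi)h_2(\zeta)\,d\xi\,d\zeta\Big|\le\Gamma\lambda^{-r/2}\|h_1\|_2\|h_2\|_2. \tag{3}$$

The constant $\Gamma$ is uniform over compact smooth families of such pairs $(\Psi,\chi)$. The usual statement has $\xi,\zeta\in\mathbb R^r$. The version above follows by freezing the other coordinates and applying the Cauchy–Schwarz inequality.

**Lemma 2.** *Let $\Psi(\xi,\zeta,z)$ be smooth and real near a product of cubes $Q_1\times Q_2\times Q_3$. Suppose that $\nabla_\xi\nabla_\zeta^{\mathsf T}\Psi$ has rank at least $r\ge1$ at some point of the product. Partition each of $Q_1,Q_2$ into at most $L$ Borel cells. Draw $\xi,\zeta,z$ independently and uniformly, then draw $\xi',\zeta'$ independently and uniformly from the cells of $\xi,\zeta$. Then*

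$$D=\Psi(\xi,\zeta,z)-\Psi(\xi',\zeta,z)-\Psi(\xi,\zeta',z)+\Psi(\xi',\zeta',z)$$

*satisfies $\|D\|_2\gtrsim L^{-2/r}$, with a constant independent of the partitions.*

*Proof.* Some $r\times r$ minor is nonzero on an open subset of the product. Choose a smooth $0\le\chi\le1$ supported there, with $\eta=\mathbb E\chi(\xi,\zeta,z)>0$.

Fix $z$, two cells $A,B$, and points $\xi'\in A$, $\zeta'\in B$. Apply (3) with

$$h_1=\mathbf 1_Ae^{-\mathrm i\lambda\Psi(\cdot,\zeta',z)},\qquad h_2=\mathbf 1_Be^{-\mathrm i\lambda\Psi(\xi',\cdot,z)}.$$

The fourth term of $D$ contributes a constant factor of modulus one. Average over $\xi',\zeta',z$ and sum over the cells. With $|\cdot|$ denoting normalized volume,

$$\eta-\lambda\|D\|_2\le\big|\mathbb E[\chi e^{\mathrm i\lambda D}]\big|\le\Gamma\lambda^{-r/2}\sum_{A,B}\sqrt{|A||B|}\le\Gamma\lambda^{-r/2}L .$$

Take $\lambda=(2\Gamma L/\eta)^{2/r}$. □

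**Noncommutative rank.** Let $\mathcal B$ be a linear space of real matrices. Its noncommutative rank satisfies [12], [14]

$$\operatorname{ncrk}\mathcal B=\min_{U^{\mathsf T}\mathcal BV=0}(\operatorname{codim}U+\operatorname{codim}V)=\max_{k\ge1}\ \max_{Z\in\mathcal B\otimes\mathbb R^{k\times k}}\frac{\operatorname{rank}Z}{k}. \tag{4}$$

We need a weighted block form, as in [15]. Suppose that a matrix space $\mathcal B_{\alpha\beta}$ is given for each block row $\alpha$ and block column $\beta$. A *vanishing family* consists of subspaces with $U_\alpha^{\mathsf T}\mathcal B_{\alpha\beta}V_\beta=0$ for all $\alpha,\beta$. For positive integer weights $\theta$ on the rows and columns, let $\nu(\theta)$ be the least value of

$$\sum_\alpha\theta_\alpha\operatorname{codim}U_\alpha+\sum_\beta\theta_\beta\operatorname{codim}V_\beta$$

over vanishing families. Let $\mathcal B[\theta]$ consist of the matrices with $\theta_\alpha$ block rows of kind $\alpha$ and $\theta_\beta$ block columns of kind $\beta$, each block chosen freely from its space. Then

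$$\nu(\theta)=\operatorname{ncrk}\mathcal B[\theta]=\max_{k\ge1}\ \max_{Z\in\mathcal B[k\theta]}\frac{\operatorname{rank}Z}{k}. \tag{5}$$

To see this, note that direct sums turn a vanishing family into a pair $(U,V)$ as in (4). Conversely, given such a pair, let $U_\alpha$ be spanned by the projections of $U$ to the blocks of kind $\alpha$, and define $V_\beta$ likewise. Since the blocks are chosen freely, this is a vanishing family. Its weighted codimension is at most $\operatorname{codim}U+\operatorname{codim}V$. Finally, $\mathcal B[\theta]\otimes\mathbb R^{k\times k}=\mathcal B[k\theta]$ up to the order of rows and columns.

**From covers to ranks.** The Hessian at one point does not determine the covers, as Section VII shows. The next lemma says that finitely many points are enough. We write $\phi_c(\mathbf x_i,\mathbf x_j,z)$, with $z$ standing for the observations of the other $N-2$ sensors.

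**Lemma 3.** *Let $w\in\mathbb Z_+^N$ with $\tau(w)>0$. There are an integer $\ell\ge1$ and a function $\Psi(\xi,\zeta,z)$ with the following properties.*

1. *The groups $\xi=(\xi_{i,s})$ and $\zeta=(\zeta_{i,s})$ each contain $\ell w_i$ variables ranging over $K_i$, for every $i$.*
2. *$\Psi$ is a finite linear combination of terms $\phi_c(\xi_{i,s},\zeta_{j,s'},z')$ with $i\ne j$. Each term has its own variable $z'\in\prod_{k\ne i,j}K_k$, and $z$ lists these variables.*
3. *$\nabla_\xi\nabla_\zeta^{\mathsf T}\Psi$ has rank at least $2\ell\tau(w)$ at some point.*

*Proof.* In Steps 1 and 2 we consider only sensors with $w_i>0$. An *$m$-sample* $\mathbf p$ consists of points $p_{i,s},q_{i,s}\in K_i$ for $1\le s\le m$. To the row $\alpha=(i,s)$ and the column $\beta=(j,s')$ we attach

$$\mathcal B_{\alpha\beta}=\operatorname{span}\{H^c_{ij}(p_{i,s},q_{j,s'},z'):\ c,\ z'\}$$

if $i\ne j$, and the zero space if $i=j$. Let $\nu_{\mathbf p}(\theta)$ be the value (5) for these spaces, and let $\nu^*(\theta)=\max_{\mathbf p}\nu_{\mathbf p}(\theta)$.

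*Step 1: almost every sample has $\nu_{\mathbf p}=\nu^*$.* Fix $\theta$. At a maximizing sample, (5) gives a matrix $Z\in\mathcal B[k\theta]$ of rank $k\nu^*(\theta)$. Each of its blocks is a finite combination of Hessians. Keep the coefficients and the values $c,z'$, and let $\mathbf p$ vary. A nonzero minor of $Z$ of the largest order becomes an analytic function of $\mathbf p$, so it is nonzero almost everywhere. Thus $\nu_{\mathbf p}(\theta)=\nu^*(\theta)$ almost everywhere. There are countably many $\theta$, which proves the claim. We call such samples *generic*.

*Step 2: equal codimensions.* Let $\mathbf p$ be generic. Let $\Pi$ be the convex hull of the codimension vectors of its vanishing families, plus the nonnegative orthant. This polyhedron is determined by the function $\nu_{\mathbf p}=\nu^*$. By its definition, $\nu^*$ is invariant under permuting the rows of one sensor, or the columns of one sensor. So $\Pi$ is invariant too.

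Give weight $w_i$ to each row and column of sensor $i$, and call these weights $\theta^0$. The face $\Pi_0$ of $\Pi$ on which $\theta^0$ is minimized is also invariant. It is the convex hull of the codimension vectors of the optimal families.

If $(U,V)$ and $(U',V')$ are optimal, so are $(U+U',V\cap V')$ and $(U\cap U',V+V')$. Both are vanishing families, and the sum of the two values is unchanged. Hence one optimal family has all its row spaces largest and all its column spaces smallest. Each of its row codimensions is the minimum of the corresponding coordinate on $\Pi_0$, and each column codimension is the maximum. By invariance, these codimensions depend only on the sensor. Calling them $a_i^{(m)}$ and $b_i^{(m)}$, we have

$$\nu_{\mathbf p}(\theta^0)=m\,w\cdot(a^{(m)}+b^{(m)}). \tag{6}$$

*Step 3: passing to a cover.* Draw infinite sequences $(p_{i,s})_s$ and $(q_{i,s})_s$ independently and uniformly. Almost surely, each sequence is dense and every initial $m$-sample is generic. Fix such an outcome, and take the families from Step 2.

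Grassmannians are compact. By a diagonal argument, there is a subsequence of values of $m$ along which $(a^{(m)},b^{(m)})=(a,b)$ is constant and the subspace attached to each fixed sample point converges. The limits satisfy (1) at all pairs of sample points.

For an arbitrary $\mathbf x_i\in K_i$, choose points $p_{i,s}$ tending to $\mathbf x_i$ whose subspaces converge, and let $U_i(\mathbf x_i)$ be the limit. Define $V_i(\mathbf x_i)$ in the same way from the $q_{i,s}$. For sensors with $w_i=0$, take both subspaces to be zero. By continuity of the Hessians, this is a cover. Therefore $w\cdot(a+b)\ge2\tau(w)$.

*Step 4: the function $\Psi$.* Fix one $m$ in the subsequence. By (5) and (6), some $Z\in\mathcal B[k\theta^0]$ has rank at least $2km\tau(w)$. Put $\ell=km$. Attach a variable $\xi_{i,s}$ to each block row of $Z$, and a variable $\zeta_{j,s'}$ to each block column. In the expression for each block, replace every Hessian by the corresponding term $\phi_c(\xi_{i,s},\zeta_{j,s'},z')$. Let $\Psi$ be the sum over all blocks. At the sample points and the original values of $z'$, its mixed Hessian is $Z$. □

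*Proof of the lower bounds in Theorem 1.* By linear programming duality,

$$\gamma(R)=\min\{w\cdot R:\ w\ge0,\ \tau(w)\ge1\}.$$

The minimum is attained at one of finitely many rational vertices. After scaling them, $\gamma(R)=\min_w w\cdot R/\tau(w)$ over a fixed finite set of integer vectors $w$ with $\tau(w)>0$.

For each such $w$, take $\Psi$ from Lemma 3. Quantize every variable $\xi_{i,s}$ and $\zeta_{i,s}$ by $g_i$. Each group then has at most $L=2^{\ell\,w\cdot R}$ cells. In the experiment of Lemma 2, the second difference of a term $\phi_c(\xi_{i,s},\zeta_{j,s'},z')$ has the law of $\Delta^c_{ij}(\mathbf X,\mathbf Y)$. The triangle inequality and Lemma 2, with $r=2\ell\tau(w)$, give

$$\sigma(g)\gtrsim\|D\|_2\gtrsim2^{-w\cdot R/\tau(w)}.$$

Hence $\sigma(g)\gtrsim2^{-\gamma(R)}$, and Lemma 1(b) completes the proof. □

## V. Quantizers that Attain the Bound

We first move to feature spaces in which covers become constant. We then rearrange several covers into one nested sequence of subspaces, and quantize along that sequence.

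**Feature spaces.** There are real Hilbert spaces $\mathcal H_i$, analytic maps $F_i$ from the observations of sensor $i$ to $\mathcal H_i$, and uniformly bounded bilinear forms $B^{c,z}_{ij}$ such that

$$\Delta^c_{ij}(\mathbf x,\mathbf y)=B^{c,z}_{ij}\big(F_i(\mathbf x_i)-F_i(\mathbf y_i),\ F_j(\mathbf x_j)-F_j(\mathbf y_j)\big). \tag{7}$$

Here $z$ lists the other components of $\mathbf x$, and $B^{c,z}_{ji}$ is the transpose of $B^{c,z}_{ij}$.

In model (G), take $F_i(\mathbf x_i)=\mathbf x_i$ and $B^{c,z}_{ij}=H^c_{ij}$.

In model (A), the $\phi_c$ extend holomorphically to a product of closed Bernstein ellipses with some parameter $\rho>1$. By Cauchy's estimates, their coefficients in the tensor Chebyshev basis $(T_{\mathbf k})$ are $O(\rho^{-|\mathbf k|})$, where $|\mathbf k|$ is the total degree. Take

$$F_i(\mathbf x_i)=\big(\rho^{-|\mathbf k|/2}T_{\mathbf k}(\mathbf x_i)\big)_{\mathbf k\in\mathbb Z_+^{n_i}}\in\ell^2 .$$

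This map is analytic, since the series converges uniformly on the ellipses with parameter $\rho^{1/4}$. Now $\phi_c$ is a multilinear form in $F_1,\dots,F_N$ with summable coefficients. Fixing all but two of its arguments gives $B^{c,z}_{ij}$.

For a closed subspace $W\subseteq\mathcal H_i$, define

$$r_i(W)=\max_{\mathbf x_i}\ \operatorname{codim}\{v\in\mathbb R^{n_i}:DF_i(\mathbf x_i)v\in W\}.$$

This is the largest rank of the projection of $DF_i$ to $W^\perp$. By analyticity, it is attained at almost every point. Write $W\vee W'$ for the closed sum. Comparing preimages at a point where all four maxima are attained gives

$$r_i(W\cap W')+r_i(W\vee W')\le r_i(W)+r_i(W'). \tag{8}$$

A *lifted cover* $(U,V)$ consists of closed subspaces $U_i,V_i\subseteq\mathcal H_i$ with $B^{c,z}_{ij}(U_i,V_j)=0$ for all $i\ne j$, $c$ and $z$. Its cost has entries $(r_i(U_i)+r_i(V_i))/2$.

Every cover gives a lifted cover of no larger cost. Take the closed spans of the spaces $DF_i(\mathbf x_i)U_i(\mathbf x_i)$ and $DF_i(\mathbf x_i)V_i(\mathbf x_i)$ over all $\mathbf x_i$. The forms vanish on these spans, because differentiating (7) gives $u^{\mathsf T}H^c_{ij}v=B^{c,z}_{ij}(DF_iu,DF_jv)$.

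**Combining covers.** Inclusions and operations below are taken sensor by sensor. A list of lifted covers is a *chain* if

$$U^1\subseteq\dots\subseteq U^L\subseteq V^L\subseteq\dots\subseteq V^1. \tag{9}$$

**Lemma 4.** *Any list of $L$ lifted covers can be replaced by a chain of $L$ lifted covers whose total cost is no larger in any coordinate.*

*Proof.* We use three operations. Each produces lifted covers, and by (8) none increases the total cost.

- *Transposing* replaces $(U,V)$ by $(V,U)$.
- *Uncrossing* replaces $(U,V),(U',V')$ by $(U\cap U',V\vee V'),(U\vee U',V\cap V')$, in this order.
- *Nesting* replaces $(U,V)$ by $(U\cap V,U\vee V)$.

Nest the first cover, and uncross it with the second. The resulting covers $(U,V),(U',V')$ satisfy $U\subseteq V$, $U\subseteq U'$ and $V'\subseteq V$. Transpose the second and uncross again. This gives

$$(U\cap V',\ V\vee U')\quad\text{and}\quad(U\vee V',\ V\cap U').$$

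By the three inclusions, both spaces of the second cover now lie between the two spaces of the first.

Repeat with the first cover and each remaining cover. The lower space of the first cover only shrinks and its upper space only grows, so in the end they enclose all the other spaces. Apply the same procedure recursively to the other $L-1$ covers. The three operations keep their spaces between those of the first cover. □

**Quantizing along nested subspaces.** In model (A) we use two classical facts.

- The ring of germs of real-analytic functions along a closed cube is Noetherian (Frisch [18]).
- For a real-analytic map defined near a closed cube, the number of connected components of a fiber within the cube is uniformly bounded (Gabrielov; see [19, Theorem 3.14]).

**Lemma 5.** *Let $W^1\subseteq\dots\subseteq W^J$ be closed subspaces of $\mathcal H_i$. There is $\Gamma\ge1$ with the following property. For all $d_1,\dots,d_J\ge0$, with $e_k=d_1+\dots+d_k$, there is a Borel function $g_i$ with at most $\Gamma\,2^{\sum_kd_kr_i(W^k)}$ values such that $g_i(x)=g_i(y)$ implies*

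$$\operatorname{dist}\big(F_i(x)-F_i(y),W^k\big)\le\Gamma\,2^{-e_k}\,\omega(x,y)\quad\text{for all }k. \tag{10}$$

*If every $r_i(W^k)$ is zero, $g_i$ can be constant.*

*Proof.* If $r_i(W)=0$, the projection of $F_i$ to $W^\perp$ is constant. This gives the last statement.

*Model (G).* Put $W^{J+1}=\mathbb R^{n_i}$, and choose an orthonormal basis of each $W^{k+1}\ominus W^k$. For each coordinate $u$ in this basis, quantize $\arctan u$ into $\lceil2^{e_k}\rceil$ equal intervals. Then (10) follows from

$$|u-u'|=|\sin(\arctan u-\arctan u')|\sqrt{(1+u^2)(1+u'^2)}.$$

The number of values is as claimed, because $\sum_ke_k\dim(W^{k+1}\ominus W^k)=\sum_kd_k\operatorname{codim}W^k$.

*Model (A): finitely many features suffice.* Fix $k$, and consider the functions $\langle h,F_i(x)-F_i(y)\rangle$ on $K_i\times K_i$, for $h\perp W^k$. By Frisch's theorem, the ideal they generate is generated by finitely many of them. Let $\psi^k(x)$ list the features $\langle h,F_i(x)\rangle$ for these finitely many $h$. For every $h\perp W^k$ there is then a constant $\Gamma_h$ with

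$$|\langle h,F_i(x)-F_i(y)\rangle|\le\Gamma_h\,|\psi^k(x)-\psi^k(y)|\quad\text{on }K_i\times K_i .$$

By the uniform boundedness principle,

$$\operatorname{dist}\big(F_i(x)-F_i(y),W^k\big)\le\Gamma\,|\psi^k(x)-\psi^k(y)|.$$

Let $\psi=(\psi^1,\dots,\psi^J):K_i\to\mathbb R^m$. Take a shifted rectangular grid with mesh $2^{-e_k}$ in the coordinates of $\psi^k$. Let $g_i(x)$ be the half-open grid box containing $\psi(x)$. Then (10) holds.

*Model (A): counting the boxes.* Call a set $S$ of coordinates *free* if the map $\psi_S$ has rank $|S|$ somewhere in $K_i$. If $S$ is not free, $\psi_S(K_i)$ has measure zero by Sard's theorem. So we can choose the shift such that no grid point of $\mathbb R^S$ lies in $\psi_S(K_i)$, for every $S$ that is not free.

A *grid flat* is obtained by fixing the coordinates in some set $S$, possibly empty, at grid values. Only flats with $S$ free can meet $E=\psi(K_i)$. All coordinates of $\psi^k,\dots,\psi^J$ have the form $\langle h,F_i\rangle$ with $h\perp W^k$, so a free set contains at most $r_i(W^k)$ of them. A coordinate of $\psi^k$ has $O(2^{d_1+\dots+d_k})$ grid values in its range. Hence the number of grid flats meeting $E$ is

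$$O\big(2^{\sum_kd_kr_i(W^k)}\big).$$

The intersection of $E$ with a flat is the image of a fiber of $\psi_S$. By Gabrielov's theorem it has $O(1)$ components.

For each closed box meeting $E$, choose a face of least dimension that meets $E$, allowing the box itself. The relative boundary of this face misses $E$. So the relative interior of the face contains a whole component of the intersection of $E$ with the flat spanned by the face. The flat and the component determine the face, and a face belongs to at most $2^m$ boxes. This proves the bound on the number of values. □

The construction is summarized in Algorithm 1.

---

**Algorithm 1** Messages from a chain (9) and weights $t_1,\dots,t_L\ge0$

- Rename the spaces in (9), in increasing order, as $W^1,\dots,W^{2L}$.
- Set $d_k=d_{2L+1-k}=t_k/2$ for $k=1,\dots,L$.
- Sensor $i$ uses the function $g_i$ of Lemma 5 for $W^1_i,\dots,W^{2L}_i$.

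---

**Lemma 6.** *Fix a chain with costs $\kappa^1,\dots,\kappa^L$, and let $t=\sum_kt_k$. In Algorithm 1, $g_i$ has at most $\Gamma\,2^{\sum_kt_k\kappa^k_i}$ values. Moreover, $P(g)\lesssim2^{-t}$ and $I(g)\lesssim2^{-2t}$. The constants may depend on the chain, but not on the weights.*

*Proof.* The count is that of Lemma 5. Put $W^0_i=0$, $W_i^{2L+1}=\mathcal H_i$ and $e_0=0$. For $\mathbf x,\mathbf y$ in one cell, write

$$F_i(\mathbf x_i)-F_i(\mathbf y_i)=\sum_{k=0}^{2L}v_i^k,\qquad v_i^k\in W_i^{k+1}\ominus W_i^k .$$

Then $\|v_i^k\|\lesssim2^{-e_k}\omega(\mathbf x,\mathbf y)$. This is immediate for $k=0$ and follows from (10) otherwise.

Each $(W^k,W^{2L+1-k})$ is a lifted cover. Hence $B^{c,z}_{ij}(v_i^k,v_j^l)=0$ when $k+l<2L$. When $k+l\ge2L$, the symmetry of the $d_k$ gives $e_k+e_l\ge e_k+e_{2L-k}=t$. By (7), $|\Delta^c_{ij}|\lesssim2^{-t}\omega^2$. Now apply Lemma 1(a). □

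*Proof of the upper bounds in Theorem 1.* Only finitely many sets $\mathcal S$ of vectors occur as the set of costs of a chain. Fix one chain for each. The union of the polyhedra $\operatorname{conv}\mathcal S+\mathbb R_+^N$ is closed. By Lemma 4, applied to lists with repetitions, it contains every rational convex combination of $\mathcal K$. So it contains $\operatorname{conv}\mathcal K$.

Consequently, for every $R$, one of the fixed chains has weights $t_k\ge0$ with

$$\sum_kt_k=\gamma(R),\qquad\sum_kt_k\kappa^k\le R .$$

It remains to absorb the factor $\Gamma$ in the count. Choose $\Gamma$ valid for all the fixed chains and all their subchains. Subtract $2\log\Gamma$ from every weight, and delete the covers whose weight is no longer positive. The remaining weights sum to $\gamma(R)-O(1)$. Run Algorithm 1 on what remains.

If some remaining cover has $\kappa_i^k>0$, then $\kappa_i^k\ge1/2$, and $g_i$ has at most $\Gamma\,2^{R_i-\log\Gamma}=2^{R_i}$ values. Otherwise $g_i$ can be constant. Lemma 6 now gives both bounds. If no cover remains, then $\gamma(R)=O(1)$, and a constant $g$ suffices by Lemma 1(a). □

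## VI. Gaussian Distributions for Any Number of Sensors

In model (G) we have $H^c_{ij}=-(\Sigma_c^{-1})_{ij}$. Let $\mathcal B$ be the following space of $N\times N$ block matrices. The diagonal blocks are zero. For each ordered pair $i\ne j$, the $(i,j)$ block is chosen freely from the span of $(\Sigma_1^{-1})_{ij},\dots,(\Sigma_M^{-1})_{ij}$.

**Theorem 2.** *In model (G) the following hold.*

*(a) $\tau=\frac12\operatorname{ncrk}\mathcal B$.*

*(b) For rational covariances, a deterministic polynomial-time algorithm finds $\tau$ and a constant cover with $U_i\subseteq V_i$ and total cost $\tau$. Scalar quantization along these subspaces achieves $P(g)\le\delta$ and $I(g)\le\delta^2$ with $\tau\log(1/\delta)+O(1)$ bits.*

*(c) Every partition into $L$ Borel product cells has $P\gtrsim L^{-1/\tau}$ and $I\gtrsim L^{-2/\tau}$. Hence every deterministic interactive protocol whose transcript has $P\le\delta$ or $I\le\delta^2$ sends at least $\tau\log(1/\delta)-O(1)$ bits in the worst case.*

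*Proof.* (a) Covers can be taken constant, and constant covers are exactly the vanishing families of $\mathcal B$. Apply (5) with unit weights.

(b) The algorithm of [14, Theorem 1.5] finds a subspace certifying the noncommutative rank, and hence a minimizing pair in (4), in deterministic polynomial time over $\mathbb Q$. Project the pair to the blocks and nest it. This gives a chain of length one and total cost $\tau$. Apply Lemma 6 with $t_1=\log(1/\delta)+O(1)$.

(c) By (4), some $Z\in\mathcal B\otimes\mathbb R^{\ell\times\ell}$ has rank $2\ell\tau$. Let $A$ be the part of a cell in $K$, with normalized volume $|A|>0$. Put

$$\sigma_A^2=\sum_{c,\,i\ne j}\mathbb E\big[\Delta^c_{ij}(\mathbf X,\mathbf Y)^2\mid\mathbf X\in A\big].$$

Draw $\xi,\xi',\zeta,\zeta'$ independently and uniformly from $A^\ell$, and let $D=(\xi-\xi')^{\mathsf T}Z(\zeta-\zeta')$. Since $A$ is a product set, $\|D\|_2\lesssim\sigma_A$.

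The phase $\xi^{\mathsf T}Z\zeta$ has a constant mixed Hessian, so (3) applies with a cutoff equal to $1$ on $K^\ell\times K^\ell$. As in Lemma 2,

$$1-\lambda\|D\|_2\le\big|\mathbb Ee^{\mathrm i\lambda D}\big|\le\Gamma\lambda^{-\ell\tau}|A|^{-\ell}.$$

Choosing $\lambda$ to make the right side $1/2$ gives $\sigma_A\gtrsim|A|^{1/\tau}$. By convexity,

$$\sigma(g)^2\gtrsim\sum_A|A|\,\sigma_A^2\gtrsim\sum_A|A|^{1+2/\tau}\ge L^{-2/\tau}.$$

Lemma 1(b) gives the first claim. The second follows because the inputs that produce a given transcript form a product set. □

**Observation.** Every noncommutative rank arises in this way. For $N=2$, any matrices $A_1,\dots,A_M$, not all zero, are after scaling the off-diagonal blocks of inverse covariances. The conditions on $(U_1,V_2)$ and on $(U_2,V_1)$ then separate, so $\tau=\operatorname{ncrk}\operatorname{span}\{A_1,\dots,A_M\}$.

## VII. Examples

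**Scalar observations.** Let every $n_i=1$. Join $i$ and $j$ by an edge if some $H^c_{ij}$ is not identically zero. A cover is a pair $a,b\in\{0,1\}^N$ with $a_i+b_j\ge1$ for both orientations of every edge. The costs are exactly the fractional vertex covers with entries in $\{0,\frac12,1\}$: given one, take $a=\lceil\kappa\rceil$ and $b=\lfloor\kappa\rfloor$. These include all vertices of the fractional vertex cover polyhedron [16]. Therefore

$$\gamma(R)=\min_{ij\text{ an edge}}(R_i+R_j),$$

and $\tau$ is the fractional vertex cover number. For the two-sensor experiment of [1], with $R$ bits per sensor, the optimum is of order $4^{-R}$.

**Several hypotheses.** Take two Gaussian sensors in $\mathbb R^3$ and three hypotheses, whose blocks $H^c_{12}$ form a basis of the skew-symmetric matrices. Every linear combination of the blocks has rank at most $2$. However, $u^{\mathsf T}H^c_{12}v=0$ for all $c$ only if $u$ and $v$ are linearly dependent. A vanishing pair thus contains the zero space or consists of two equal lines, and $\tau=3$. Each hypothesis alone has $\tau=2$. Sending a separate message for each hypothesis, as proposed in [1], takes $6\log(1/\delta)+O(1)$ bits, twice the optimum to leading order.

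**Both sensors should speak.** In model (A), let $N=2$, $M=1$ and $n_1=n_2=m\ge3$. Write the observations as $x,y\in\mathbb R^m$, and let

$$\phi=\text{const}+\sum_{k=2}^m\big(x_1^k\,y_k+y_1^k\,x_k\big).$$

The mixed Hessian has rank at most $2$ everywhere. Condition (1) holds when both subspaces are the hyperplane with first coordinate zero. If one subspace is all of $\mathbb R^m$, the other must be zero. The costs that matter are thus $(m,0)$, $(1,1)$ and $(0,m)$, and

$$\gamma(R)=\frac1m\min\{R_1+(m-1)R_2,\ (m-1)R_1+R_2\}.$$

To leading order, either sensor alone needs $m\log(1/\delta)$ bits, while together they need $2\log(1/\delta)$.

**Interaction can help without Gaussianity.** In model (A), let $N=3$, $M=1$, $n_1=n_2=m$ and $n_3=1$. With $v(s)=(1,s,\dots,s^{m-1})$, let

$$\phi=\text{const}+\big(v(x_3)^{\mathsf T}\mathbf x_1\big)\big(v(x_3)^{\mathsf T}\mathbf x_2\big).$$

A product of nonzero polynomials is nonzero, so (1) forces $a_1+b_2\ge m$ and $a_2+b_1\ge m$. Hence $\tau\ge m$.

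Now let sensor 3 first announce $\hat x_3$ within $\delta$ of $x_3$. Let sensor 1 then announce $v(\hat x_3)^{\mathsf T}\mathbf x_1$ to accuracy $\delta$. On each cell, $\phi$ is within $O(\delta)$ of a function of $\mathbf x_2$ alone. By Lemma 1(a), $2\log(1/\delta)+O(1)$ bits suffice. So Theorem 2(c) does not extend to model (A).
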